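\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\av}{\operatorname{av}}
\def\p{\partial}
\def\D{\Omega}
\def\Th{\mathcal{T}_h}
\def\Eh{\mathcal{E}_h}
\def\VC{V_{h,C}}
\def\VD{V_{h,D}}
\def\VG{V_{h,C}(\Gamma)}
\def\VI{V_{h,C}(\Omega\setminus\Gamma)}
\def\HC{\mathcal{H}_{\mathcal C}}
\def\Hz{\mathring{\mathcal H}}
\def\Ht{\widetilde{\mathcal H}}
\def\GC{\mathcal{G}_{\mathcal C}}
\def\cG{\mathcal{G}}
\def\Xz{\mathring X}

\title{A BDDC Preconditioner with Uniformly Bounded Condition Number
for a $C^0$ Interior Penalty Method on Rectangular Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
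\maketitle

\begin{abstract}
Brenner, Park, Sung and Wang gave the condition number bound
$C(1+\ln(H/h))^2$ for a BDDC preconditioner for the $Q_2$ $C^0$ interior
penalty method for the planar biharmonic problem, with rectangular elements
and subdomains. We remove the logarithms. The subdomain problems and the coarse
problem are kept, and the averaging operator is replaced by one that requires
an additional sparse solve with a bounded number of unknowns per subdomain.
The resulting bound is independent of $h$, $H$, the number of subdomains, the
polynomial degree $p\ge2$, the (sufficiently large) penalty parameter, and the
jumps of a coefficient that is constant on each subdomain. The mesh may be
quasi-uniform, or graded towards all subdomain boundaries down to a common
smallest size. For a constant coefficient and a partition with a cross point,
we also prove that the squared logarithm is sharp for the original
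preconditioner, and that it persists for every averaging that treats the
subdomain sides separately, even with a fixed number of extra constraints
on each side.
\end{abstract}

\section{Introduction}\label{Sec:intro}

Let the bounded polygonal domain $\D\subset\mathbb R^2$ be partitioned into
axis-parallel rectangles $\D_1,\dots,\D_J$, $J\ge2$. The closures of two
of them are disjoint or meet in a common vertex or a common side. Let $\rho$
equal a constant $\rho_j>0$ on $\D_j$, and let $f\in L_2(\D)$. Our model
problem is the clamped plate:

\noindent Find $u\in H^2_0(\D)$ such that
\begin{equation}\label{eq:model}
 \int_\D\rho\,\nabla^2u:\nabla^2v\,dx=\int_\D fv\,dx
 \qquad\forall\,v\in H^2_0(\D).
\end{equation}

Let $\Th$ be a conforming mesh of rectangles aligned with the subdomains, with
edge set $\Eh$. Throughout, $e$ is a mesh edge, $E$ is a subdomain side, $\p E$
is the set of its two endpoints, and $\nu$ is a subdomain vertex. A vertex
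inside $\D$ is a cross point. Put $h=\min|e|$ and $H=\min|E|$. We assume that
each side contains at least two mesh edges and that, for some $\gamma\ge1$,
\begin{equation}\label{eq:mesh}
 |E|\le\gamma H,\qquad
 |e|\le\gamma\big(h+\operatorname{dist}(e,\p E)\big)
 \quad\text{for all sides $E$ and all $e\subset E$.}
\end{equation}
The second condition holds for quasi-uniform meshes. It also holds for meshes
refined geometrically towards all subdomain sides down to the size $h$,
whose elements can have arbitrarily large aspect ratios.

Let $V_h\subset H^1_0(\D)$ be the $Q_p$ Lagrange space on $\Th$, $p\ge2$.
The $C^0$ interior penalty method \cite{EGHLMT,BS05} for \eqref{eq:model} reads:

\noindent Find $u_h\in V_h$ such that $a_h(u_h,v)=\int_\D fv\,dx$ for all
$v\in V_h$, where
\begin{align*}
 a_h(v,w)&=\sum_{T\in\Th}\int_T\rho\,\nabla^2v:\nabla^2w\,dx
  +\sum_{e\in\Eh}\sigma_e\int_e\avg{\rho}\jump{\p_nv}\jump{\p_nw}\,ds\\
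 &\qquad+\sum_{e\in\Eh}\int_e\Big(\avg{\rho\,\p_n^2v}\jump{\p_nw}
      +\avg{\rho\,\p_n^2w}\jump{\p_nv}\Big)\,ds .
\end{align*}
The normal $n$ always points in the positive coordinate direction. The jump
$\jump{\cdot}$ is the value on the side into which $n$ points minus the value
on the other side, with functions extended by zero outside $\D$. The average
$\avg{\cdot}$ is the arithmetic mean on interior edges and the inner value
on $\p\D$. If $h_e$ is the smallest width, measured normal to $e$, of an
element adjacent to $e$, we require
\begin{equation}\label{eq:penalty}
 \eta p^2/h_e\le\sigma_e\le\gamma\eta p^2/h_e\qquad\text{for some }\eta\ge8 .
\end{equation}
\emph{The constants $C$, and those implied by $\lesssim$ and $\approx$,
depend only on $\gamma$.}

A polynomial $q$ of degree at most $n$ on an interval of length $t$ satisfies
\begin{equation}\label{eq:poly}
 \|q\|_{L_\infty}\le(n+1)t^{-1/2}\|q\|_{L_2},\qquad
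 \|q'\|_{L_r}\le Cn^2t^{-1}\|q\|_{L_r}\quad(r=1,2,\infty).
\end{equation}
The first inequality follows from the Legendre expansion, and the second is
Markov's inequality in $L_r$ \cite{HST}. The first gives
$\sum_e h_ep^{-2}\int_e\avg{\rho(\p_n^2v)^2}\le2\sum_T\int_T\rho|\nabla^2v|^2$.
By the Cauchy--Schwarz inequality, the third sum in $a_h(v,v)$ is then at most
$(2/\eta)^{1/2}\le1/2$ times the sum of the first two in absolute value. Hence
\begin{equation}\label{eq:coercive}
 a_h(v,v)\approx\sum_{T\in\Th}\int_T\rho|\nabla^2v|^2dx
   +\sum_{e\in\Eh}\sigma_e\int_e\avg\rho\jump{\p_nv}^2ds
 \qquad\forall\,v\in V_h .
\end{equation}

Brenner, Park, Sung and Wang \cite{BPSW} consider the case of $p=2$, $\rho=1$
and a quasi-uniform mesh, with $\sigma_e$ a sufficiently large multiple of
$1/|e|$. They construct a balancing domain decomposition by constraints (BDDC)
preconditioner \cite{Do} and state the bound $C(1+\ln(H/h))^2$ for its condition
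number. The same bound holds for the substructuring method of \cite{BW12}.
Logarithmic factors also occur in the substructuring estimates for conforming
discretizations of fourth order problems \cite{MT,AP}, and a dual-primal method
for splines is analyzed in \cite{Ta}. In BDDC such factors can be suppressed by
adding constraints, either on pieces of the interface of size comparable to $h$
\cite{BMN} or by means of local eigenproblems \cite{MSa}. For $C^0$ interior
penalty methods of fixed degree with a constant coefficient, mesh-independent
convergence is known for multigrid \cite{BS06} and for Schwarz methods with
generous overlap \cite{BW05}.

Here we keep the constraints, the subdomain problems and the coarse problem of
\cite{BPSW}, and change the averaging operator. Under \eqref{eq:mesh} and
\eqref{eq:penalty}, the new preconditioner $B_*$ for the Schur complement $S_h$
satisfies
\[
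 \kappa(B_*S_h)\le C
\]
uniformly in $h$, $H$, $J$, $p$, $\eta$ and $\rho_1,\dots,\rho_J$
(Theorem~\ref{thm:main}). The price is a second sparse global system, with one
unknown per cross point and one per interface side. Some change of this kind is
necessary. If $\rho=1$ and there is a cross point, the condition number for the
averaging of \cite{BPSW} has the exact order $(1+\ln(p^2H/h))^2$. No other
side-by-side averaging has a smaller order, even with a fixed number of
additional constraints on each side (Theorem~\ref{thm:sharp}).

The new operator records the means of the gradient over dyadic segments ending
at the subdomain vertices, and reconciles them by minimizing a quadratic form.
This form is a discrete version of the corner compatibility condition for
traces on polygons \cite[Section~1.5.2]{Gr}. The idea of avoiding logarithms by
a separate treatment of the neighborhoods of cross points appears in the vertex
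space method \cite{Sm}. In the analysis we extend traces one eigenfunction at a
time, an idea used for splines in \cite{ST}. Explicit biharmonic extensions for
splines are given in \cite{Ta}. Our lower bound is modeled on those of
\cite{BS00} for second order problems.

Section~\ref{Sec:decomp} reduces the discrete problem to the interface, and
Section~\ref{Sec:BDDC} defines the preconditioner. The uniform bound is proved
in Section~\ref{Sec:est}, and side-by-side averaging is studied in
Section~\ref{Sec:sharp}. The results are theoretical, and no computations
are reported.

\section{A Subspace Decomposition}\label{Sec:decomp}

We follow the reduction in \cite{BPSW}, with estimates that are uniform in
$p$, $\eta$ and $\rho$. The relevant length scales are
\[
 s_k=2^{-k}H\quad(k\ge0),\qquad L=\lfloor\log_2(p^2H/h)\rfloor,\qquad
 \delta=s_L .
\]
Thus $L\ge3$ and $h/p^2\le\delta<2h/p^2$.

Identify a side with an interval $I=(0,\ell)$ with nodes
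$0=x_0<\dots<x_N=\ell$. Let $X(I)$ be the space of continuous piecewise
polynomials of degree at most $p$, and let $\Xz(I)$ consist of the $f\in X(I)$
with $f=f'=0$ at both endpoints. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for
the $L_2$ norm and inner product, and set
\[
 |f|_I^2=\sum_{i=1}^N\int_{x_{i-1}}^{x_i}|f''|^2dx
   +\sum_{i=1}^{N-1}\sigma_i\jump{f'}(x_i)^2,\qquad
 \sigma_i=\frac{\eta p^2}{\min(x_i-x_{i-1},\,x_{i+1}-x_i)} .
\]
Each statement about the endpoint $0$ has a counterpart at $\ell$.
For $f\in X(I)$, \eqref{eq:poly} gives
\begin{equation}\label{eq:inv}
 \delta|f(0)|^2+\delta^3|f'(0)|^2\lesssim\|f\|^2,\qquad
 \|f'\|\lesssim\delta^{-1}\|f\|,\qquad |f|_I^2\lesssim\eta\delta^{-4}\|f\|^2 .
\end{equation}
Since $\sum_{0<x_i<x}\sigma_i^{-1}\le x$, the Cauchy--Schwarz inequality yields
$|f'(x)-f'(0)|\le(2x)^{1/2}|f|_I$, and so
\begin{equation}\label{eq:taylor}
 |f(x)-f(0)-xf'(0)|\lesssim x^{3/2}|f|_I .
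\end{equation}
Equivalence of norms for affine functions then implies
\begin{equation}\label{eq:trace1}
 s^{1/2}|f(0)|+s^{3/2}|f'(0)|\lesssim s^{-1/2}\|f\|_{L_1(0,s)}+s^2|f|_I
 \qquad(0<s\le H).
\end{equation}
Define a discrete second derivative $Df\in X(I)$ by requiring, for all
$\phi\in X(I)$,
\begin{equation}\label{eq:D}
 (Df,\phi)=\sum_{i=1}^N\int_{x_{i-1}}^{x_i}f''\phi\,dx
   +\sum_{i=1}^{N-1}\jump{f'}(x_i)\phi(x_i)
   =f'\phi\big|_0^\ell-(f',\phi') .
\end{equation}
By \eqref{eq:poly} we have $\sum_i\sigma_i^{-1}\phi(x_i)^2\lesssim\|\phi\|^2$,
and therefore $\|Df\|\lesssim|f|_I$.

The space $X(I)$ contains boundary layers of all widths from $\delta$ to $H$.

\begin{lemma}\label{lem:layer}
For $0\le k\le L$ there are $\varphi_k^0,\varphi_k^1\in X(I)\cap C^1[0,\ell]$
whose value and derivative at $0$ are $(1,0)$ and $(0,1)$, respectively, and
whose value and derivative at $\ell$ are zero. They vanish for
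$x\ge C\max(s_k,h)$, and
\begin{equation}\label{eq:layer}
 \|(\varphi_k^a)^{(\beta)}\|_{L_r(I)}\lesssim s_k^{a-\beta+1/r}
 \qquad(a=0,1;\ \beta=0,1,2;\ r=1,2,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s_k$ and suppose first that $s>h/9$. Let $t_1$ be the largest node not
exceeding $\max(x_1,s/2)$. Then $h\le t_1<\ell$ and $t_1\lesssim s$. The next
node exceeds $s/2$ and, by \eqref{eq:mesh}, is at most $(1+2\gamma)t_1$.
So $t_1\approx s$. Let $t_2$ be the smallest node with
$t_2\ge\min(2t_1,\ell)$. Then $t_2\lesssim s$ by \eqref{eq:mesh}, and
\[
 t_2-t_1\ge\min(t_1,\ell-t_1)\gtrsim s .
\]
Indeed, either $t_1\le s/2$ and $\ell-t_1\ge s/2$, or $t_1=x_1>s/2$ and
$s<2\gamma h\le2\gamma(\ell-t_1)$. Take
$\varphi_k^a=c_1(t_1-x)_+^2+c_2(t_2-x)_+^2$. The two conditions at $0$ form a
linear system whose determinant has modulus $2t_1t_2(t_2-t_1)\approx s^3$.
Hence $|c_1|+|c_2|\lesssim s^{a-2}$, which gives \eqref{eq:layer}.

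Now let $s\le h/9$. Put $t=x_1$ and $n=\lfloor\frac13\sqrt{h/s}\rfloor\ge1$, so
that $3n\le p$ and $t/n^2\approx s$. The Fej\'er kernel
\[
 F(x)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2,\qquad
 x=t\sin^2\vartheta,
\]
is a polynomial in $x$ of degree $n-1$ with $F(0)=1$ and
$0\le F\le\min(1,t/(n^2x))$ on $[0,t]$. On this interval set
\[
 q=(1-x/t)^2F^3,\qquad\varphi_k^1=xq,\qquad\varphi_k^0=q-q'(0)\varphi_k^1,
\]
and extend by zero. These are $C^1$ functions of degree at most $3n\le p$ with
the required endpoint values. We have $|q|\lesssim\min(1,(s/x)^3)$, and
$|q'(0)|\lesssim1/s$ by Markov's inequality. This proves \eqref{eq:layer} for
$\beta=0$, and Markov's inequality gives the cases $\beta=1,2$.
\end{proof}

We fix such functions at both endpoints of every interval. The sign of
$\varphi_k^1$ is chosen so that its derivative in the positive coordinate
direction is $1$ at its own endpoint.

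The mesh on $\D_j=I\times I'$ is a tensor product. Let $V_j=X(I)\otimes X(I')$,
and let $a_{h,j}$ be the part of $a_h$ that comes from the elements and the
interior edges of $\D_j$. As in \eqref{eq:coercive},
\begin{equation}\label{eq:local}
 a_{h,j}(v,v)\approx\rho_j|v|_j^2,\qquad
 |v|_j^2=\int_{I'}|v(\cdot,y)|_I^2\,dy+\int_I|v(x,\cdot)|_{I'}^2\,dx
   +\|\p_x\p_yv\|_{L_2(\D_j)}^2 ,
\end{equation}
for $v\in V_j$. Applying \eqref{eq:poly} in each variable, we also obtain
\begin{equation}\label{eq:inv2}
 \delta\|\nabla^2v\|_{L_\infty(T)}\lesssim|v|_j
 \qquad\text{for every element }T\subset\D_j .
\end{equation}

The \emph{Cauchy data} of $v\in V_j$ on a side $E$ are the pair
$(v,\p_nv)\in X(E)^2$. Its \emph{corner dofs} at $\nu$ are
$(v,\nabla v,\p_x\p_yv)(\nu)$, and they are determined by the Cauchy data on
either side ending at $\nu$. Conversely, pairs given on the four sides are the
Cauchy data of a member of $V_j$ whenever they produce the same corner dofs.
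To see this, remove the corner dofs with products of layer functions, and
extend the remaining pair $(f_0,f_1)\in\Xz(E)^2$ on each side by
$f_0\otimes\varphi^0_L+f_1\otimes\varphi^1_L$.

Using the layer functions that belong to a corner $\nu$ of $\D_j$, we define
\[
 \Phi_{\nu,k}=\big(\varphi_k^1(x)\varphi_k^0(y),\ \varphi_k^0(x)\varphi_k^1(y)\big),
 \qquad\Psi_\nu=\varphi_L^1(x)\varphi_L^1(y).
\]
For $\alpha\in\mathbb R^2$, the corner dofs of $\alpha\cdot\Phi_{\nu,k}$ and
$\Psi_\nu$ at $\nu$ are $(0,\alpha,0)$ and $(0,0,1)$. Their Cauchy data vanish
on the two sides that do not contain $\nu$. On a side that contains $\nu$, the
data do not depend on which adjacent subdomain is used. These functions are
$C^1$, and \eqref{eq:layer} gives
\begin{equation}\label{eq:Phi}
 \|\nabla^2\Phi_{\nu,k}\|_{L_r(\D_j)}\lesssim s_k^{-1+2/r}\quad(r=1,2,\infty),
 \qquad|\Psi_\nu|_j\lesssim\delta .
\end{equation}

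As in \cite{BPSW}, let
\[
 \VC=\{v\in V_h:\ \jump{\p_nv}=0\text{ on every subdomain side}\}.
\]
Its members have single-valued Cauchy data and corner dofs, and these vanish on
$\p\D$. With $v_j=v|_{\D_j}$, we have $a_h(v,w)=\sum_ja_{h,j}(v_j,w_j)$ on $\VC$.

\begin{lemma}\label{lem:split}
There is a linear map $v\mapsto v_D$ of $V_h$ into itself such that $v_D$ is
supported within distance $Ch$ of the subdomain sides, $v_C=v-v_D\in\VC$, and
\[
 a_h(v_C,v_C)+a_h(v_D,v_D)\lesssim a_h(v,v).
\]
\end{lemma}

\begin{proof}
Let $\zeta_E=\jump{\p_nv}|_E\in X(E)$. At each vertex $\nu$ fix one of the four
quadrants, lying outside $\D$ if $\nu\in\p\D$, and let $g_\nu^*$ be the limit of
$\nabla v$ at $\nu$ from that quadrant. On $\D_j$ put
\[
 c_j=\sum_\nu\Big((\nabla v_j(\nu)-g_\nu^*)\cdot\Phi_{\nu,L}
      +\p_x\p_yv_j(\nu)\,\Psi_\nu\Big).
\]
Because $v$ is continuous, the limit of $\p_xv$ at $\nu$ depends only on whether
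the quadrant lies to the left or to the right of $\nu$, and similarly for
$\p_yv$. It follows that the $c_j$ form a function $c\in V_h$. It also follows
that each component of $\nabla v_j(\nu)-g_\nu^*$ is $0$ or $\pm\zeta_E(\nu)$
for a side $E$ of $\D_j$ itself. By \eqref{eq:inv}, \eqref{eq:inv2} and
\eqref{eq:Phi},
\[
 |c_j|_j^2\lesssim|v_j|_j^2+\delta^{-1}\sum_{E\subset\p\D_j}\|\zeta_E\|^2 .
\]
On $E$, the jump $\jump{\p_nc}$ is the sum over $\nu\in\p E$ of
$\zeta_E(\nu)\varphi_L^0+\zeta_E'(\nu)\varphi_L^1$. Hence
$\tilde\zeta_E=\zeta_E-\jump{\p_nc}$ belongs to $\Xz(E)$, and
$\|\tilde\zeta_E\|\lesssim\|\zeta_E\|$ by \eqref{eq:inv} and \eqref{eq:layer}.

For each $E$, add $\pm\tilde\zeta_E\otimes\varphi_L^1$ to $c$ in one fixed
subdomain adjacent to $E$, with the sign that makes the total jump equal to
$\zeta_E$. This term vanishes on $E$ and has zero Cauchy data on the other three
sides. The result is $v_D\in V_h$. It has the same jumps as $v$ on all subdomain
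sides, so $v_C\in\VC$. By \eqref{eq:inv} and \eqref{eq:layer},
\[
 |v_D|_j^2\lesssim|v_j|_j^2+\eta\delta^{-1}\sum_{E\subset\p\D_j}\|\zeta_E\|^2 .
\]
On $\p\D_j$ we have $\sigma_e\approx\eta/\delta$ and $\avg\rho\ge\rho_j/2$.
So \eqref{eq:coercive} gives $a_h(v_D,v_D)\lesssim a_h(v,v)$, and the bound for
$v_C$ follows from the triangle inequality.
\end{proof}

Let $\VD$ be the range of this map, so that $V_h=\VC+\VD$. The sum need not be
direct. Let $\Gamma=\bigcup_j\p\D_j\setminus\p\D$. We write $\VI$ for the
subspace of $\VC$ with zero Cauchy data on $\Gamma$, and $\VG$ for its
$a_h$-orthogonal complement in $\VC$. The form $a_h$ defines symmetric positive
definite operators $A_h$, $A_{h,D}$, $A_{h,I}$ and $S_h$ from $V_h$, $\VD$,
$\VI$ and $\VG$ to their respective duals.

\begin{remark}
The dimension of $\VD$ is at most $C\sum_E\dim X(E)$, and $A_{h,I}$ splits into
independent subdomain problems. As in \cite{BPSW}, we invert $A_{h,D}$ and
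$A_{h,I}$ exactly. What remains is to precondition $S_h$.
\end{remark}

\section{A BDDC Preconditioner}\label{Sec:BDDC}

We first recall the spaces of \cite{BPSW}. A member of $V_j$ is \emph{discrete
biharmonic} if it minimizes $a_{h,j}$ among the functions with the same Cauchy
data on $\p\D_j$. Let $\HC$ be the space of families $w=(w_j)$ of discrete
biharmonic functions whose corner dofs are single-valued, and whose corner dofs
and Cauchy data vanish on $\p\D$. Then $\VG$ is the subspace of $\HC$ with
single-valued Cauchy data. The kernel of $|\cdot|_j$ consists of the affine
functions, so
\[
 a_h^C(v,w)=\sum_{j=1}^Ja_{h,j}(v_j,w_j)
\]
is an inner product on $\HC$. We denote its norm, and the associated operator
norm, by $\|\cdot\|_{\mathcal C}$.

Let $\Hz_j\subset\HC$ consist of the functions that vanish outside $\D_j$ and
have zero corner dofs. Let $\mathcal H_0$ be the orthogonal complement of
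$\bigoplus_j\Hz_j$. Write $\mathbb E_j$ and $I_0$ for the injections of these
spaces into $\HC$, and $S_j$ and $S_0$ for the operators that $a_h^C$ induces
on them. Every projection $P$ of $\HC$ onto $\VG$ gives a BDDC preconditioner
\begin{equation}\label{eq:BP}
 B(P)=(PI_0)S_0^{-1}(PI_0)^t
   +\sum_{j=1}^J(P\mathbb E_j)S_j^{-1}(P\mathbb E_j)^t .
\end{equation}
The standard choice is $P_\Gamma$. On the side common to $\D_i$ and $\D_j$,
the function $P_\Gamma w$ has the Cauchy data of
$\theta_{ij}w_i+\theta_{ji}w_j$, where $\theta_{ij}=\rho_i/(\rho_i+\rho_j)$.
These weights satisfy
\begin{equation}\label{eq:theta}
 \rho_i\theta_{ji}^2\le\min(\rho_i,\rho_j).
\end{equation}
For $p=2$ and $\rho=1$, $B(P_\Gamma)$ is the preconditioner of \cite{BPSW}.

Our projection passes through a small auxiliary space. An element
$\xi\in\cG_j$ consists of two numbers $z_\nu,t_\nu$ for each corner $\nu$ of
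$\D_j$, and a sequence $g_{E,\nu}=(g_{E,\nu,k})_{k=0}^L$ in $\mathbb R^2$ for
each side $E$ of $\D_j$ and each $\nu\in\p E$. We require
\begin{align*}
 &g_{E,\nu,0}=g_{E,\nu',0}=:g_E,\quad g_E\cdot(\nu'-\nu)=z_{\nu'}-z_\nu
   &&\text{if }\p E=\{\nu,\nu'\},\\
 &g_{E,\nu,L}=g_{E',\nu,L}=:g_\nu&&\text{if $E$ and $E'$ meet at }\nu .
\end{align*}
We call $(z_\nu,g_\nu,t_\nu)$ the \emph{entries at $\nu$}, and
$z_\nu,t_\nu,g_{E,\nu}$ for $\nu\in\p E$ the \emph{entries on $E$}. For a
sequence $d=(d_k)_{k=0}^L$ put $\|\Delta d\|^2=\sum_{k=1}^L|d_k-d_{k-1}|^2$.
With $E$ and $E'$ the two sides of $\D_j$ at $\nu$, define the quadratic form
\begin{equation}\label{eq:b}
 b_j(\xi)=\sum_\nu\Big(\delta^2t_\nu^2+\|\Delta g_{E,\nu}\|^2
   +\|\Delta g_{E',\nu}\|^2+\sum_{k=0}^L|g_{E,\nu,k}-g_{E',\nu,k}|^2\Big).
\end{equation}

Let $\GC$ be the space of families $\xi=(\xi_j)$, $\xi_j\in\cG_j$, whose entries
at the vertices are single-valued, and whose entries vanish at the vertices and
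on the sides contained in $\p\D$. Let $\cG$ be the subspace in which the entries
on the sides are single-valued too. If $b_j(\xi_j)=0$, then $t_\nu=0$ and the
other entries are the values and the gradient of one affine function. Hence
$b(\xi)=\sum_j\rho_jb_j(\xi_j)$ is positive definite on $\GC$. Let
\[
 Q:\GC\longrightarrow\cG
\]
be the $b$-orthogonal projection.

Two maps connect $\HC$ and $\GC$. Put $E_{\nu,0}=E$. For $k\ge1$ let
$E_{\nu,k}\subset E$ be the segment of length $s_k$ that ends at $\nu$. Write
$\av_{E,\nu,k}$ for the mean over $E_{\nu,k}$. The \emph{restriction}
$R_j:V_j\to\cG_j$ is given by
\[
 (z_\nu,g_\nu,t_\nu)=(v,\nabla v,\p_x\p_yv)(\nu),\qquad
 g_{E,\nu,k}=\av_{E,\nu,k}\nabla v\quad(0\le k<L).
\]
In the other direction, let $\xi\in\cG_j$, and let $\pi_E$ be the affine function
with gradient $g_E$ that equals $z_\nu$ at each $\nu\in\p E$. Define the
following members of $V_j$:
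\begin{equation}\label{eq:uE}
 U_\nu(d)=\sum_{k=1}^L(d_k-d_{k-1})\cdot\Phi_{\nu,k},\qquad
 u_E(\xi)=\pi_E+\sum_{\nu\in\p E}\big(U_\nu(g_{E,\nu})+t_\nu\Psi_\nu\big).
\end{equation}
The corner dofs of $u_E(\xi)$ at $\nu\in\p E$ are $(z_\nu,g_\nu,t_\nu)$, for
either side $E$ ending at $\nu$. We can therefore define the \emph{lifting}
$\Lambda_j\xi$ as the discrete biharmonic function that has the Cauchy data of
$u_E(\xi)$ on each side $E$ of $\D_j$.

The entries of $R_jv$ on $E$ depend only on the Cauchy data of $v$ on $E$, and
the Cauchy data of $\Lambda_j\xi$ on $E$ depend only on the entries of $\xi$ on
$E$. In both cases the rule is the same for the two subdomains adjacent to $E$.
So we obtain maps $R:\HC\to\GC$ and $\Lambda:\GC\to\HC$ with
$R\,\VG\subset\cG$ and $\Lambda\cG\subset\VG$.

The new averaging operator and the new preconditioner are
\begin{equation}\label{eq:Pstar}
 P_*=P_\Gamma(\mathrm{Id}-\Lambda R)+\Lambda QR,\qquad B_*=B(P_*).
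\end{equation}
The range of $P_*$ lies in $\VG$. If $v\in\VG$, then $QRv=Rv$ and
$v-\Lambda Rv\in\VG$, so $P_*v=v$. Thus $P_*$ is a projection onto $\VG$.

\begin{remark}\label{rem:cost}
The maps $R$ and $\Lambda$ and their transposes act on interface data only, at a
cost of $O(L\dim X(E))$ operations per side. Applying $Q$ or $Q^t$ means solving
a linear system for $b$ on $\cG$. In this system the unknowns $t_\nu$ decouple.
The unknowns $g_{E,\nu,k}$, $1\le k\le L$, that belong to one vertex $\nu$ form
a block tridiagonal system with blocks of size at most $8$. They are coupled to
the rest only through the vectors $g_E$ of the sides at $\nu$, and are eliminated
in $O(L)$ operations, independently for each vertex. This leaves a sparse system
for the values $z_\nu$ at the cross points and the normal components of $g_E$ on
the interface sides. Its size does not depend on $h$, $p$ or $\rho$. It is solved
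twice in each application of $B_*$, once for $P_*$ and once for $P_*^t$.
\end{remark}

\begin{remark}
Let $I_D$, $I_I$ and $I_\Gamma$ be the injections of $\VD$, $\VI$ and $\VG$ into
$V_h$. Following \cite{BPSW}, we precondition the full operator $A_h$ by
\begin{equation}\label{eq:full}
 B_h=I_DA_{h,D}^{-1}I_D^t+I_IA_{h,I}^{-1}I_I^t+I_\Gamma B_*I_\Gamma^t .
\end{equation}
\end{remark}

\section{Condition Number Estimates}\label{Sec:est}

We use the additive Schwarz identity \cite[Chapter~7]{BSc}. If the operators
$A_k$ are symmetric positive definite and the ranges of the maps $T_k$ span the
whole space, then $B=\sum_kT_kA_k^{-1}T_k^t$ is invertible and
\begin{equation}\label{eq:AS}
 \langle B^{-1}v,v\rangle
   =\min_{v=\sum_kT_kv_k}\sum_k\langle A_kv_k,v_k\rangle .
\end{equation}
The spaces $\mathcal H_0,\Hz_1,\dots,\Hz_J$ are mutually orthogonal, so
$\langle B(P)^{-1}v,v\rangle=\min_{Pw=v}\|w\|_{\mathcal C}^2$. Since $Pv=v$, we
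obtain the standard relations \cite{BS07,MS}
\begin{equation}\label{eq:eig}
 \lambda_{\min}(B(P)S_h)\ge1,\qquad
 \lambda_{\max}(B(P)S_h)=\|P\|_{\mathcal C}^2 .
\end{equation}
Our task is therefore to bound $\|P_*\|_{\mathcal C}$.

For $v\in V_j$, $\xi\in\cG_j$ and a side $E$ of $\D_j$, put
\[
 M_E(v;\xi)^2=\sum_{\nu\in\p E}\sum_{k=0}^L
   \big(\av_{E,\nu,k}|\nabla v-g_{E,\nu,k}|\big)^2 .
\]
Then $M_E$ is a seminorm in the pair $(v,\xi)$. It controls the cost of
isolating the Cauchy data on one side, which is the step that produces the
logarithms in the usual analysis.

\begin{lemma}\label{lem:edge}
Let $E$ be a side of both $\D_i$ and $\D_j$, where $i=j$ is allowed. Let
$v\in V_j$ have zero corner dofs at the endpoints of $E$. Then there is a function
$\Theta_{i,E}v\in V_i$ that has the Cauchy data of $v$ on $E$, has zero Cauchy
data on the other sides of $\D_i$, and satisfies
\[
 |\Theta_{i,E}v|_i\lesssim|v|_j+M_E(v;0).
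\]
\end{lemma}

\begin{proof}
Let $E=I\times\{0\}$, $\D_j=I\times I'$ and $\D_i=I\times I''$. The functions
$f_a=\p_y^av(\cdot,0)$, $a=0,1$, belong to $\Xz=\Xz(I)$. Let $W$ be either
$X=X(I)$ or $\Xz$. For $f\in W$ we introduce a $K$-functional and a discrete
interpolation seminorm,
\[
 K_W(f,s)^2=\min_{\phi\in W}\big(\|f-\phi\|^2+s^4|\phi|_I^2\big),\qquad
 N_{W,a}(f)^2=\sum_{k=0}^Ls_k^{2a-3}K_W(f,s_k)^2+\delta^{2a+1}|f|_I^2 .
\]
Choose an $L_2$-orthonormal basis $(\psi_n)$ of $W$ that diagonalizes
$|\cdot|_I^2$, and write $|\psi_n|_I=\mu_n^2$ with $\mu_n\ge0$. Let $\tau_n$ be
the point of $[\delta,H]$ nearest to $1/\mu_n$, with $\tau_n=H$ if $\mu_n=0$.
For $f=\sum_nc_n\psi_n$ we have
\[
 K_W(f,s)^2=\sum_nc_n^2\,\frac{(s\mu_n)^4}{1+(s\mu_n)^4}.
\]
The weight of $c_n^2$ in $N_{W,a}(f)^2$ is thus equivalent to
$\sum_k\min(s_k^{2a-3},\mu_n^4s_k^{2a+1})+\mu_n^4\delta^{2a+1}$. Since
$2a-3<0<2a+1$, we can sum the geometric series and find
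\begin{equation}\label{eq:spectral}
 N_{W,a}(f)^2\approx\sum_n\mu_n^4\tau_n^{2a+1}c_n^2 .
\end{equation}
When $1/\mu_n<\delta$, the dominant term is $\mu_n^4\delta^{2a+1}$.

\smallskip\noindent\emph{Step 1: the trace.}
Take $W=X$ and expand $v=\sum_n\psi_n(x)v_n(y)$. Then
\[
 \mu_n^4\tau_n^{2a+1}|v_n^{(a)}(0)|^2\lesssim\mu_n^4\|v_n\|^2+|v_n|_{I'}^2 .
\]
If $\mu_n\tau_n\le1$, this follows from \eqref{eq:trace1} with $s=\tau_n$.
Otherwise $\tau_n=\delta$, and it follows from the first inequality in
\eqref{eq:inv}. The right-hand sides add up to the first two terms of $|v|_j^2$.
Hence
\begin{equation}\label{eq:step1}
 N_{X,a}(f_a)\lesssim|v|_j .
\end{equation}

\smallskip\noindent\emph{Step 2: the endpoint conditions.}
Let $\phi\in X$ attain $K_X(f_a,s_k)$. At each endpoint $\nu$ subtract
$\phi(\nu)\varphi_k^0+\phi'(\nu)\varphi_k^1$ from $\phi$, and call the result
$\mathring\phi\in\Xz$. By \eqref{eq:layer} and \eqref{eq:trace1},
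\begin{align*}
 \|\phi-\mathring\phi\|+s_k^2|\phi-\mathring\phi|_I
 &\lesssim\sum_{\nu\in\p E}\big(s_k^{1/2}|\phi(\nu)|+s_k^{3/2}|\phi'(\nu)|\big)\\
 &\lesssim s_k^2|\phi|_I+\|f_a-\phi\|
   +s_k^{-1/2}\sum_{\nu\in\p E}\|f_a\|_{L_1(E_{\nu,k})} .
\end{align*}
Moreover $\|f_a\|_{L_1(E_{\nu,k})}\lesssim s_k^{2-a}\av_{E,\nu,k}|\nabla v|$,
where for $a=0$ we use $f_0(\nu)=0$. It follows that
\[
 s_k^{a-3/2}K_{\Xz}(f_a,s_k)\lesssim s_k^{a-3/2}K_X(f_a,s_k)
   +\sum_{\nu\in\p E}\av_{E,\nu,k}|\nabla v| .
\]
We square, sum over $k$ and use \eqref{eq:step1} to get
\begin{equation}\label{eq:step2}
 N_{\Xz,a}(f_a)\lesssim|v|_j+M_E(v;0).
\end{equation}

\smallskip\noindent\emph{Step 3: the extension.}
Now take $W=\Xz$. By \eqref{eq:taylor} we have $\|f\|\lesssim H^2|f|_I$ on
$\Xz$. So $\mu_n\gtrsim1/H$, and hence $\mu_n\tau_n\gtrsim1$. Choose
$k(n)\in\{0,\dots,L\}$ with $s_{k(n)}\approx\tau_n$. For $f_a=\sum_nc_n\psi_n$
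set
\[
 u_a=\sum_n\psi_n(x)\chi_n(y),\qquad\chi_n=c_n\varphi_{k(n)}^a\in X(I''),
\]
with the layer functions that belong to $y=0$. The function
$\Theta_{i,E}v=u_0+u_1$ has the required Cauchy data. By \eqref{eq:layer} and
\eqref{eq:spectral}, the first two terms of $|u_a|_i^2$ add up to
\[
 \sum_n\big(\mu_n^4\|\chi_n\|^2+|\chi_n|_{I''}^2\big)
 \lesssim\sum_nc_n^2\big(\mu_n^4\tau_n^{2a+1}+\tau_n^{2a-3}\big)
 \lesssim N_{\Xz,a}(f_a)^2 .
\]
For fixed $a$, all the products $\psi_n'\psi_l$ and $\chi_n\chi_l'$ vanish at
both ends of their intervals. Let $D_x$ and $D_y$ denote the operator
\eqref{eq:D} acting in $x$ and in $y$. Then
\[
 \|\p_x\p_yu_a\|^2=\sum_{n,l}(\psi_n',\psi_l')(\chi_n',\chi_l')
 =\sum_{n,l}(D\psi_n,\psi_l)(\chi_n,D\chi_l)=(D_xu_a,D_yu_a).
\]
Since $\|Df\|\lesssim|f|_I$, the third term of $|u_a|_i^2$ is bounded by a
constant times the sum of the first two. Thus
$|u_a|_i\lesssim N_{\Xz,a}(f_a)$, and \eqref{eq:step2} completes the proof.
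\end{proof}

The next two lemmas show that restriction and lifting are stable.

\begin{lemma}\label{lem:R}
For $v\in V_j$ and every side $E$ of $\D_j$,
\[
 b_j(R_jv)+M_E(v;R_jv)^2\lesssim|v|_j^2 .
\]
\end{lemma}

\begin{proof}
Fix a corner $\nu$, with sides $E$ and $E'$. Let $\omega_0=\D_j$, and for
$k\ge1$ let $\omega_k\subset\D_j$ be the open square of side $s_k$ with a corner
at $\nu$. For $l\ge0$ put $\Sigma_l=\omega_l\setminus\omega_{l+1}$ and
\[
 \varepsilon_l^2=\sum_T\int_{T\cap\Sigma_l}|\nabla^2v|^2dx
   +\sum_e\sigma_e\int_{e\cap\Sigma_l}\jump{\p_nv}^2ds .
\]
Then $\sum_l\varepsilon_l^2\lesssim|v|_j^2$.

The field $\nabla v$ has bounded variation. Its derivative consists of the
piecewise Hessian and the jumps $\jump{\p_nv}$ on the mesh edges. The inequality
$\sum_{0<x_i<x}\sigma_i^{-1}\le x$ gives
$\sum_e\sigma_e^{-1}|e\cap\omega_l|\lesssim s_l^2$. By the Cauchy--Schwarz
inequality, the total variation of $\nabla v$ on $\Sigma_l$ is at most
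$Cs_l\varepsilon_l$. Its total variation on $\omega_k$ is then at most
$Cs_k\tilde\varepsilon_k$, where
\[
 \tilde\varepsilon_k=\sum_{l\ge k}2^{k-l}\varepsilon_l,\qquad
 \sum_k\tilde\varepsilon_k^2\le4\sum_l\varepsilon_l^2\lesssim|v|_j^2 .
\]
On a rectangle of bounded aspect ratio, the $L_1$ norm of the boundary trace of
a function with mean zero is at most a constant times its total variation. This
scale-invariant estimate combines the trace and Poincar\'e inequalities in $BV$
\cite[Sections~5.3 and~5.6]{EG}. So there are vectors $c_k$ with
$\|\nabla v-c_k\|_{L_1(\p\omega_k)}\lesssim s_k\tilde\varepsilon_k$.

The segments $E_{\nu,k}$, $E'_{\nu,k}$ and $E_{\nu,k+1}$ lie in $\p\omega_k$ and
have length $\approx s_k$. Writing $\bar g_{E,k}=\av_{E,\nu,k}\nabla v$, we
conclude that
\[
 \av_{E,\nu,k}|\nabla v-\bar g_{E,k}|+|\bar g_{E,k}-\bar g_{E',k}|
   +|\bar g_{E,k}-\bar g_{E,k+1}|\lesssim\tilde\varepsilon_k ,
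\]
and the same holds with $E$ and $E'$ exchanged. For $k<L$, $\bar g_{E,k}$ is the
entry $g_{E,\nu,k}$ of $R_jv$. To pass from $\bar g_{E,L}$ to the entry
$g_\nu=\nabla v(\nu)$, and to bound $t_\nu$, note that $E_{\nu,L}$ lies in a
single mesh edge. Hence \eqref{eq:inv2} gives
\[
 \av_{E,\nu,L}|\nabla v-g_\nu|+\delta|t_\nu|\lesssim|v|_j .
\]
We now square these estimates and sum over $k$ and over the four corners.
\end{proof}

\begin{lemma}\label{lem:Lambda}
For $\xi\in\cG_j$ and every side $E$ of $\D_j$,
\[
 |u_E(\xi)|_j^2+M_E(u_E(\xi);\xi)^2\lesssim b_j(\xi)
 \qquad\text{and}\qquad|\Lambda_j\xi|_j^2\lesssim b_j(\xi).
\]
\end{lemma}

\begin{proof}
The cases $r=1$ and $r=\infty$ of \eqref{eq:Phi} give
$\int_{\D_j}|\nabla^2\Phi_{\nu,k}|\,|\nabla^2\Phi_{\nu,l}|\lesssim2^{-|k-l|}$.
Since $U_\nu(d)$ is $C^1$, it follows that
\begin{equation}\label{eq:U1}
 |U_\nu(d)|_j\lesssim\|\Delta d\| .
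\end{equation}

Let $E$ be either side at $\nu$, and let $\nu'$ be its other endpoint. On $E$,
each component of $\nabla(\alpha\cdot\Phi_{\nu,l})$ is the corresponding
component of $\alpha$ times a function $\chi\in\{(\varphi_l^1)',\varphi_l^0\}$.
This function is continuous, with $\chi(\nu)=1$, $\chi(\nu')=0$,
$\|\chi'\|_{L_\infty}\lesssim1/s_l$ and $\|\chi\|_{L_1}\lesssim s_l$. Therefore
\begin{align*}
 \av_{E,\nu,k}|\chi-1|+\av_{E,\nu',k}|\chi|&\lesssim2^{l-k}&&(1\le l\le k),\\
 \av_{E,\nu,k}|\chi|+\av_{E,\nu',k}|\chi|&\lesssim2^{k-l}&&(l>k).
\end{align*}
Since $d_k-d_0=\sum_{l=1}^k(d_l-d_{l-1})$, Young's inequality for convolutions
yields
\begin{equation}\label{eq:U2}
 \sum_{k=0}^L\Big[\big(\av_{E,\nu,k}|\nabla U_\nu(d)-(d_k-d_0)|\big)^2
   +\big(\av_{E,\nu',k}|\nabla U_\nu(d)|\big)^2\Big]\lesssim\|\Delta d\|^2 .
\end{equation}
Also $\|\nabla\Psi_\nu\|_{L_1(E)}=\|\varphi_L^1\|_{L_1}\lesssim\delta^2$, so
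$M_E(\Psi_\nu;0)\lesssim\delta$. Together with \eqref{eq:Phi}, \eqref{eq:U1},
\eqref{eq:U2} and $\nabla\pi_E=g_{E,\nu,0}$, this proves the first assertion.

For the second assertion we may assume, by homogeneity, that $b_j(\xi)\le1$.
The terms with $k=0$ in \eqref{eq:b} show that $|g_E-g_{E'}|\lesssim1$ for any two
sides of $\D_j$. Let $\pi$ be one of the four affine functions $\pi_E$. The
relations $g_E\cdot(\nu'-\nu)=z_{\nu'}-z_\nu$ imply $|z_\nu-\pi(\nu)|\lesssim H$
at all four corners. Let $E(\nu)$ be the horizontal side at $\nu$, and put
\begin{align*}
 \bar u&=\pi+\sum_\nu\Big((z_\nu-\pi(\nu))\,\varphi_0^0(x)\varphi_0^0(y)
     +(g_{E(\nu)}-\nabla\pi)\cdot\Phi_{\nu,0}\Big),\\
 u&=\bar u+\sum_\nu\big(U_\nu(g_{E(\nu),\nu})+t_\nu\Psi_\nu\big),
\end{align*}
where the layer functions in each term belong to $\nu$. The function $\bar u$ is
$C^1$, has the corner dofs $(z_\nu,g_{E(\nu)},0)$, and satisfies
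$\|\nabla^2\bar u\|_{L_\infty}\lesssim1/H$. Hence $u$ has the corner dofs
$(z_\nu,g_\nu,t_\nu)$, and $|u|_j\lesssim1$.

On any side $E$, with $\p E=\{\nu,\nu'\}$, we have
\begin{align*}
 \nabla u-g_{E,\nu,k}
 &=\big[\nabla\bar u-g_{E(\nu)}\big]
   +\big[\nabla U_\nu(g_{E(\nu),\nu})-(g_{E(\nu),\nu,k}-g_{E(\nu)})\big]
   +\nabla U_{\nu'}(g_{E(\nu'),\nu'})\\
 &\qquad+\big[g_{E(\nu),\nu,k}-g_{E,\nu,k}\big]
   +\big[t_\nu\nabla\Psi_\nu+t_{\nu'}\nabla\Psi_{\nu'}\big].
\end{align*}
The first term is $O(2^{-k})$ on $E_{\nu,k}$. The second and third are
controlled by \eqref{eq:U2}, the fourth by the last sum in \eqref{eq:b}, and the
fifth by $M_E(\Psi_\nu;0)\lesssim\delta$. Thus $M_E(u;\xi)\lesssim1$.

By the first assertion, $|u-u_E(\xi)|_j+M_E(u-u_E(\xi);0)\lesssim1$. The
difference $u-u_E(\xi)$ has zero corner dofs at the endpoints of $E$, so
Lemma~\ref{lem:edge} applies to it. The function
\[
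 u-\sum_{E\subset\p\D_j}\Theta_{j,E}\big(u-u_E(\xi)\big)
\]
has the same Cauchy data as $\Lambda_j\xi$, and its seminorm is at most $C$.
Since $\Lambda_j\xi$ has minimal energy, \eqref{eq:local} gives
$|\Lambda_j\xi|_j\lesssim1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume the setting of Section~\ref{Sec:intro}, in particular \eqref{eq:mesh} and
\eqref{eq:penalty}. Then the preconditioners \eqref{eq:Pstar} and
\eqref{eq:full} satisfy
\[
 1\le\lambda_{\min}(B_*S_h)\le\lambda_{\max}(B_*S_h)\le C_*
 \qquad\text{and}\qquad\kappa(B_hA_h)\le C .
\]
The constants $C_*$ and $C$ depend only on $\gamma$. They are independent of
$h$, $H$, $J$, $p$, $\eta$ and $\rho_1,\dots,\rho_J$.
\end{theorem}

\begin{proof}
Let $w\in\HC$. Lemma~\ref{lem:Lambda}, the orthogonality of $Q$ and
Lemma~\ref{lem:R} give
\begin{equation}\label{eq:part1}
 \|\Lambda QRw\|_{\mathcal C}^2\lesssim b(QRw)\le b(Rw)
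   \lesssim\|w\|_{\mathcal C}^2 .
\end{equation}

Next let $\tilde w=w-\Lambda Rw$. On a side $E$ of $\D_j$, the function
$\tilde w_j$ has the Cauchy data of $w_{j,E}=w_j-u_E(R_jw_j)$. The corner dofs
of $w_{j,E}$ vanish at the endpoints of $E$. By Lemmas~\ref{lem:R} and
\ref{lem:Lambda}, we have $|w_{j,E}|_j\lesssim|w_j|_j$ and
\[
 M_E(w_{j,E};0)\le M_E(w_j;R_jw_j)+M_E\big(u_E(R_jw_j);R_jw_j\big)
   \lesssim|w_j|_j .
\]
On $\p\D_i$, the function $P_\Gamma\tilde w$ has the same Cauchy data as
\[
 \sum_{E}\big(\theta_{ij}\Theta_{i,E}w_{i,E}+\theta_{ji}\Theta_{i,E}w_{j,E}\big),
\]
where $E$ runs over the interface sides of $\D_i$ and $\D_j$ is the neighbor
across $E$. Energy minimality, Lemma~\ref{lem:edge} and \eqref{eq:theta} imply
\[
 \rho_i|P_\Gamma\tilde w|_i^2\lesssim
   \sum_E\big(\rho_i|w_i|_i^2+\rho_j|w_j|_j^2\big).
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:part2}
 \|P_\Gamma(w-\Lambda Rw)\|_{\mathcal C}\lesssim\|w\|_{\mathcal C}.
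\end{equation}
By \eqref{eq:part1} and \eqref{eq:part2}, $\|P_*\|_{\mathcal C}\lesssim1$. The
bounds for $B_*S_h$ now follow from \eqref{eq:eig}.

These bounds and \eqref{eq:AS} show that $\langle B_h^{-1}v,v\rangle$ is
equivalent to the minimum of $\sum_{k=1}^3a_h(v^k,v^k)$ over all decompositions
$v=v^1+v^2+v^3$ with $v^1\in\VD$, $v^2\in\VI$ and $v^3\in\VG$. This minimum is
at least $a_h(v,v)/3$. It is at most $Ca_h(v,v)$ by Lemma~\ref{lem:split} and
the orthogonal decomposition $\VC=\VI\oplus\VG$. Hence $\kappa(B_hA_h)\le C$.
\end{proof}

\section{Sharp Estimates for Side-by-Side Averaging}\label{Sec:sharp}

We finally compare $B_*$ with the preconditioner of \cite{BPSW} and its usual
variants. Choose at most $m\ge0$ linear functionals of the Cauchy data on each
interface side. Let $\Ht$ be the subspace of $\HC$ on which they take the same
values from both adjacent subdomains, and let $\widetilde S$ be the operator of
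$a_h^C$ on $\Ht$. A projection $P$ of $\Ht$ onto $\VG$ defines the BDDC
preconditioner $B(P)=P\widetilde S^{-1}P^t$. For $m=0$ this is \eqref{eq:BP},
and \eqref{eq:eig} holds for every $m$ with the same proof.

We say that $P$ acts \emph{side by side} if the Cauchy data of $Pw$ on each
interface side depend only on the two sets of Cauchy data of $w$ on that side.
This is true of $P_\Gamma$, of stiffness scaling and of deluxe scaling \cite{DW}.

\begin{theorem}\label{thm:sharp}
Assume the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For all $\rho_1,\dots,\rho_J>0$ we have
$\kappa(B(P_\Gamma)S_h)\lesssim(1+\ln(p^2H/h))^2$. At most
$CJ(1+\ln(p^2H/h))$ eigenvalues of $B(P_\Gamma)S_h$ exceed $C_*$.
\item[(ii)] Suppose that $\rho=1$ and that there is a cross point. For any
choice of at most $m$ additional constraints per side, and any projection $P$
that acts side by side,
\[
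 \kappa(B(P)S_h)\gtrsim\Big(\frac{1+\ln(p^2H/h)}{m+1}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $L\approx1+\ln(p^2H/h)$.

(i) Let $P_{\cG}:\GC\to\cG$ average the entries on each interface side with the
weights $\theta_{ij}$. Then $P_\Gamma\Lambda=\Lambda P_{\cG}$. For $\xi\in\GC$,
the entries of $\xi-P_{\cG}\xi$ at the vertices vanish. On the side $E$ that
$\D_i$ shares with $\D_j$, the sequence of $(\xi-P_{\cG}\xi)_i$ at $\nu$ is
$\theta_{ji}d$, where $d$ is the difference of the sequences $g_{E,\nu}$ of
$\xi_i$ and $\xi_j$. Since $d_L=0$,
\[
 \|\Delta d\|^2+\sum_{k=0}^L|d_k|^2\le(1+L^2)\|\Delta d\|^2
   \lesssim L^2\big(b_i(\xi_i)+b_j(\xi_j)\big).
\]
With \eqref{eq:theta} this gives $b(P_{\cG}\xi)\lesssim L^2b(\xi)$. Now
$P_\Gamma=P_\Gamma(\mathrm{Id}-\Lambda R)+\Lambda P_{\cG}R$, so
\eqref{eq:part2} and Lemmas~\ref{lem:R} and \ref{lem:Lambda} yield
$\|P_\Gamma\|_{\mathcal C}^2\lesssim L^2$. The first claim follows from
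\eqref{eq:eig}.

The eigenvalues of $B(P_\Gamma)S_h$ are the squares of the nonzero singular
values of $P_\Gamma$ with respect to $a_h^C$. We have $P_\Gamma=P_*$ on
$\ker R$, whose codimension is at most $\dim\GC\lesssim JL$. The second claim
follows from the min-max principle.

(ii) We first show that $\lambda_{\min}(B(P)S_h)=1$. Let $n_c\ge1$ be the
number of cross points, and let $n_s=2\sum_E\dim\Xz(E)$, with the sum taken over
the interface sides. Then $\dim\VG=n_s+4n_c$ and $\dim\HC=2n_s+4n_c$. So
$\dim\ker P\le n_s<\dim\VG$, and some nonzero $v\in\VG$ is orthogonal to
$\ker P$. For this $v$ we have
$\min_{Pw=v}\|w\|_{\mathcal C}=\|v\|_{\mathcal C}$. Therefore
$\lambda_{\min}=1$ and $\kappa(B(P)S_h)=\|P\|_{\mathcal C}^2\ge1$. In
particular, the assertion is trivial unless $3m+1\le L-1$, which we now assume.

Let $\nu$ be a cross point, and let $\D_1$ and $\D_2$ share a side $E$ that ends
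at $\nu$. Let $E_1$ and $E_2$ be their other sides at $\nu$. Consider the
sequences
\[
 d_k=\Big(\sum_{n=1}^{3m+1}\alpha_n\sin\frac{\pi nk}{L},\ 0\Big),
 \qquad0\le k\le L .
\]
They form a space of dimension $3m+1$ and satisfy $d_0=d_L=0$. The sines are
eigenvectors of the second difference operator, so
\begin{equation}\label{eq:sines}
 \|\Delta d\|^2\le\Big(\frac{\pi(3m+1)}{L}\Big)^2\sum_{k=0}^L|d_k|^2 .
\end{equation}
Choose $d\ne0$ such that the at most $3m$ constraint functionals on $E$, $E_1$
and $E_2$ vanish on the Cauchy data of $U_\nu(d)$. For $j=1,2$, let $w^j$ be
discrete biharmonic on $\D_j$ with the Cauchy data of $U_\nu(d)$, and zero on all
other subdomains. All corner dofs of $U_\nu(d)$ vanish, so $w^j\in\Ht$. By
\eqref{eq:U1}, $\|w^j\|_{\mathcal C}\lesssim\|\Delta d\|$.

Write $g_k(v)$ for the entry $g_{E,\nu,k}$ of the restriction of $v$. It depends
only on the Cauchy data of $v$ on $E$. The function $w^1$ vanishes on both
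subdomains adjacent to $E_2$, so $Pw^1$ has zero Cauchy data on $E_2$. The last
sum in \eqref{eq:b} and Lemma~\ref{lem:R} give
\[
 \sum_{k=0}^L|g_k(Pw^1)|^2\le b_2\big(R_2(Pw^1)_2\big)
   \lesssim\|P\|_{\mathcal C}^2\|\Delta d\|^2 .
\]
The same bound holds for $Pw^2$, by using $E_1$ and $\D_1$.

From both sides of $E$, the function $w^1+w^2$ has the Cauchy data of
$U_\nu(d)$. Some member of $\VG$ has these data on $E$, and $P$ leaves it
unchanged. Since $P$ acts side by side, $Pw^1+Pw^2$ has these data on $E$ as
well. Thus $g_k(U_\nu(d))=g_k(Pw^1)+g_k(Pw^2)$. By \eqref{eq:U2} we also have
$\sum_k|g_k(U_\nu(d))-d_k|^2\lesssim\|\Delta d\|^2$, the term with $k=L$ being
zero. Consequently
\[
 \sum_{k=0}^L|d_k|^2\lesssim\|P\|_{\mathcal C}^2\|\Delta d\|^2 ,
\]
and \eqref{eq:sines} gives $\|P\|_{\mathcal C}^2\gtrsim L^2/(m+1)^2$.
\end{proof}

\begin{remark}
With $p=2$ and $m=0$, Theorem~\ref{thm:sharp} shows that the estimate of
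\cite{BPSW} is sharp for their preconditioner on every partition with a cross
point. On such a partition, with $\rho=1$, a side-by-side averaging can give a
bounded condition number only if $m$ grows at least like $\ln(p^2H/h)$. The
operator $P_*$ escapes this restriction because $Q$ couples the sides that meet
at a vertex.
\end{remark}

\end{document}
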